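# A Short Proof of the Problem-Dependent Regret Bound for EULER

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanette and Brunskill (2019) showed that the regret of their algorithm EULER adapts to the variance of the optimal value function and to the maximum return, although the algorithm is told neither. We give a short, self-contained proof of this theorem for the same algorithm. The proof uses one potential: twice the error of the upper value estimate plus the error of the lower one. Its Bellman recursion pays for both the exploration bonus and the suboptimality of the chosen action, so the regret telescopes. The only concentration result we quote is the maximal inequality for nonnegative martingales. The argument also gives a smaller lower order term.

## 1 Introduction

An agent learning an unknown Markov decision process (MDP) should pay less for exploration when the outcomes of its actions are predictable. Minimax regret bounds (Azar et al., 2017) do not express this. Zanette and Brunskill (2019) proved that a single algorithm, EULER, attains the minimax rate and improves on it whenever the one-step variances or the returns are small.

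Their algorithm takes a few lines to state, but its analysis is long. EULER maintains upper and lower bounds on the optimal value function, and its bonus depends on the distance between them. The lower bound is not designed to lie below the value of the policy being played, so this distance does not directly bound the regret. The original proof therefore studies the regret and the distance separately and then combines the estimates. A further argument is needed for the bound in terms of the maximum return.

We show that one recursion does all of this work. The resulting proof

- gives both bounds of the original theorem, jointly over all episodes, with the original bonuses and failure probability;
- needs no separate bound on the distance between the two estimates, and no law of total variance for the played policies;
- derives all of its concentration bounds from one maximal inequality; and
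- reduces the lower order term from $S^2AH^2+S^{3/2}AH^{5/2}$ to $S^2AH^2$, and to $SAH(S+H)$ with one optional step.

Sections 2 and 3 fix the setting and the algorithm. Section 4 states the theorem and explains the idea. Sections 5 and 6 give refinements, and Section 7 discusses earlier work. The complete proof of the theorem is in Appendices A–D.

## 2 Preliminaries and Definitions

The MDP has $S$ states, $A$ actions and horizon $H$. Action $a$ in state $s$ produces a reward $R(s,a)\in[0,1]$ with mean $r(s,a)$ and, independently, a next state $s'\sim p(\cdot\mid s,a)$. Let $\Gamma\le S$ be the largest support size of a transition distribution. A policy $\pi$ maps a state and a timestep to an action, and $V_t^\pi$ is its expected reward over steps $t,\dots,H$. The optimal value functions are $V_t^*$ and $Q_t^*$, with $V_{H+1}^*=0$. The *gap* and the *conditional variance* of a pair are

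$$
g_t(s,a)=V_t^*(s)-Q_t^*(s,a),\qquad
v_t(s,a)=\operatorname{Var}R(s,a)+\operatorname{Var}_{s'\sim p(\cdot\mid s,a)}V_{t+1}^*(s').
$$

There are $K$ episodes, and $T=KH$. Episode $k$ starts in an arbitrary state $s_{k,1}$ and follows a policy $\pi_k$. We write $\mathbb E_k$ for expectation over its trajectory, given the earlier episodes and $s_{k,1}$. Inside an expectation over a trajectory, functions are evaluated at the state and action of step $t$. The regret is

$$
\operatorname{Regret}(k)=\sum_{j\le k}\bigl(V_1^*(s_{j,1})-V_1^{\pi_j}(s_{j,1})\bigr).
$$

Let $n=n_k(s,a)$ count the visits to $(s,a)$ before episode $k$. For a failure probability $\delta\in(0,1)$, put

$$
L=\ln\frac{28SAT}{\delta},\qquad \ell=\frac Ln,\qquad \lambda=\frac{L}{n+H},\qquad \rho=1+\frac1H .
$$

We usually omit $k$, $s$ and $a$. Hats denote empirical quantities computed from the $n$ observations of the pair. In particular, $\hat\sigma$ is the standard deviation under the empirical distribution. We write $pf=\sum_{s'}p(s')f(s')$ and $\|f\|_{2,\hat p}=(\hat pf^2)^{1/2}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only, while $\tilde O(\cdot)$ also hides powers of $L$.

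## 3 EULER

Before each episode, EULER sets $\overline V_{H+1}=\underline V_{H+1}=0$ and computes, for $t=H,\dots,1$,

$$
\begin{aligned}
\overline Q_t(s,a)&=\min\bigl\{H-t+1,\ \hat r+\hat p\,\overline V_{t+1}+b(\overline V_{t+1})\bigr\},\\
\underline Q_t(s,a)&=\max\bigl\{0,\ \hat r+\hat p\,\underline V_{t+1}-b(\underline V_{t+1})\bigr\}.
\end{aligned}
$$

It chooses $\pi_k(s,t)\in\arg\max_a\overline Q_t(s,a)$, and lets $\overline V_t(s)$ and $\underline V_t(s)$ be the values of $\overline Q_t$ and $\underline Q_t$ at that action. The reward and transition bonuses of Zanette and Brunskill's Algorithm 1 add up to

$$
b(V)=\sqrt{2\ell}\,\Bigl(\hat\sigma(R)+\hat\sigma(V)+\|\overline V_{t+1}-\underline V_{t+1}\|_{2,\hat p}\Bigr)+c,
\tag{1}
$$

where $c=\frac{(7+H)L}{3(n-1)}+\frac{4J+B_p}{n}$, $J=HL/3$ and $B_p=H\sqrt{2L}$. For $n\le1$ the bonus is infinite, so $\overline Q_t=H-t+1$ and $\underline Q_t=0$. For $n\ge2$, the only property of $c$ that we use is

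$$
\tfrac32(H+1)\ell\le c\lesssim H\ell .
\tag{2}
$$

**Remark on the pseudocode.** The original prints the cap as $H-t$. This is an indexing slip, since $H-t+1$ rewards remain at step $t$. Its formula for $J$ can also be read as $H(L-\ln3)$, and its sample variances can be read with divisor $n-1$. Either reading adds a nonnegative $O(H\ell)$ term to $c$, so (2) and our proof still apply.

## 4 Main Result

**Definition 1 (Max Variance and Max Return).** Let $\mathbb Q^*=\max_{s,a,t}v_t(s,a)$. Let $\mathcal G$ be a constant that bounds the total reward of an episode almost surely, for every policy and starting state.

**Theorem 1 (Problem Dependent Regret of EULER).** *With probability at least $1-\delta$, for all $k\le K$,*

$$
\operatorname{Regret}(k)\lesssim L\sqrt{\min\Bigl\{\mathbb Q^*,\frac{\mathcal G^2}{H}\Bigr\}\,SA\,kH}\;+\;\Gamma SAH^2L^2 .
$$

Here $kH$ is the elapsed time, and $\Gamma SAH^2\le\sqrt S\,SAH^2(\sqrt S+\sqrt H)$. Theorem 1 therefore contains both bounds of the main theorem of Zanette and Brunskill (2019). Taking $\mathcal G=H$ gives the minimax rate.

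**Corollary 1 (Worst Case).** *With probability at least $1-\delta$, $\operatorname{Regret}(K)=\tilde O(\sqrt{HSAT}+S^2AH^2)$.*

### 4.1 Sketch of the Theoretical Analysis

**Counting the upper error twice.** Define

$$
U_t=\overline V_t-V_t^*,\qquad D_t=V_t^*-\underline V_t,\qquad Z_t=2U_t+D_t,
$$

and let $\beta=\max\{b(\overline V_{t+1}),b(\underline V_{t+1})\}$. When the confidence intervals hold, $U_t$ and $D_t$ are nonnegative. At the chosen action they satisfy

$$
U_t+g_t\le\hat pU_{t+1}+2\beta,\qquad D_t-g_t\le\hat pD_{t+1}+2\beta .
$$

The regret is the expected sum of the gaps. The first inequality contains the gap but does not close, because $\beta$ depends on $D_{t+1}$. The sum of the two closes, but the gap cancels. Twice the first plus the second closes and keeps the gap:

$$
Z_t+g_t\le\hat pZ_{t+1}+6\beta .
$$

**Telescoping.** Absorbing the correction term of the bonus costs a factor $\rho$, and so does replacing $\hat p$ by $p$. This leaves

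$$
Z_t+g_t\le\rho^2\,pZ_{t+1}+O\bigl(\sqrt{v_t\lambda}+\Gamma H^2\lambda\bigr).
$$

Since $\rho^{2H}\le e^2$, the potential telescopes along an episode at the cost of a constant. This step replaces the original four-term regret decomposition, together with the bounds on $\overline V-\underline V$ and on its cumulative square.

**Why do both bounds follow?** What remains is the expected sum of $v_t$ over an episode. It is at most $H\mathbb Q^*$ by definition, and at most $\mathcal G^2$ under *every* policy (Lemma 6). So there is no need to pass from $V^*$ to $V^{\pi_k}$, or to solve the resulting quadratic inequality for the regret.

## 5 Horizon Dependence in the Lower Order Term

Replacing $\hat p$ by $\rho p$ is the simplest way to return to the true model, but it can lose a factor $H$ in the lower order term. Squaring the potential avoids this loss.

**Proposition 1.** *Theorem 1 holds with $SAH(H+\Gamma)L^2$ in place of $\Gamma SAH^2L^2$.*

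This improves the original lower order term by a factor of order at least $\min\{H,\sqrt{SH}\}$. The proof is in Appendix E and is not needed for Theorem 1.

## 6 Problem Dependent Bounds

**Deterministic domains.** If rewards and transitions are deterministic, then $\mathbb Q^*=0$ and $\Gamma=1$. The failure event cannot occur, because all empirical means are exact and $Y_k=\mathbb E_kY_k$ in Lemma 2. The regret is thus $\tilde O(SAH^2)$ with probability one. Zanette and Brunskill prove this by a separate analysis.

**Small optimal value.** Lemma 6 also bounds the expected sum of variances by $2\mathcal GV_1^*(s_1)$. By (10), the leading term may therefore be replaced by $L\bigl(SA\,\mathcal G\sum_{j\le k}V_1^*(s_{j,1})\bigr)^{1/2}$. Jin et al. (2020) obtained a first-order bound of this kind by modifying the original proof.

## 7 Related Literature

- **Analyses based on EULER.** The original analysis has been extended to greedy planning (Efroni et al., 2019), gap-dependent bounds (Simchowitz and Jamieson, 2019) and factored MDPs (Tian et al., 2020). Our optimism argument, Lemma 4, is a condensed form of Zanette and Brunskill's.

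- **Proofs with one recursion.** The closest argument is that of Dann et al. (2019); see also Cohen et al. (2021). Dann et al. add a term of order $SH^2/n$ to the bonus, so that the lower estimate bounds the value of the played policy. A recursion for $\overline V-\underline V$ then controls the regret. The unequal weights in $2U+D$ give a single recursion without changing the algorithm. We have not seen this potential used before.

- **Other algorithms.** Zhou et al. (2023) prove variance-dependent bounds for a variant of the algorithm of Zhang et al. (2021). Their lower order term, $\Gamma SAH$ on our scale, is smaller than ours. Their method uses doubling updates and a truncation argument for the realized total variance, neither of which is needed here. Lee and Oh (2025) obtain the worst-case rate with a bonus proportional to $1/n$, and Zamir, Boone, et al. (2026) remove the logarithms from the leading worst-case term in the time-inhomogeneous setting. These last two bounds do not adapt to $\mathbb Q^*$.

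- **Borrowed tools.** The factor $1+1/H$ comes from Azar et al. (2017). The expression of regret as a sum of gaps is the performance difference identity (Kakade and Langford, 2002). Bounding variances by telescoping squares appears in Zhang et al. (2021) and Lee and Oh (2025); Lemma 6 and Appendix E use that idea. Empirical Bernstein inequalities are due to Audibert et al. (2009) and Maurer and Pontil (2009). Their coefficients of $L/n$ are $3$ and $7/3$, whereas EULER's transition bonus provides $5/3$. We therefore prove a version with $3/2$, by the betting method of Waudby-Smith and Ramdas (2024) and Orabona and Jun (2024).

## 8 Future Work and Conclusion

Both problem-dependent bounds for EULER follow from one Bellman inequality for a weighted sum of its two estimation errors. We do not know whether the term $SAH^2$ in Proposition 1 is necessary for this algorithm. It would also be useful to know whether a similar potential shortens the variance-dependent analyses for infinite horizon problems (Zamir, Zurek and Chen, 2026).

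## References

- Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. arXiv:1703.05449.
- Cohen, A., Efroni, Y., Mansour, Y., and Rosenberg, A. (2021). Minimax regret for stochastic shortest path. arXiv:2103.13056.
- Dann, C., Li, L., Wei, W., and Brunskill, E. (2019). Policy certificates: Towards accountable reinforcement learning. arXiv:1811.03056.
- Efroni, Y., Merlis, N., Ghavamzadeh, M., and Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. arXiv:1905.11527.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
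- Lee, H., and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. arXiv:2503.00810.
- Maurer, A., and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Orabona, F., and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. arXiv:2110.14099.
- Simchowitz, M., and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.
- Tian, Y., Qian, J., and Sra, S. (2020). Towards minimax optimal reinforcement learning in factored Markov decision processes. arXiv:2006.13405.
- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- Waudby-Smith, I., and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*.
- Zamir, G., Boone, V., Zurek, M., and Chen, Y. (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
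- Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Zanette, A., and Brunskill, E. (2019). Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. arXiv:1901.00210.
- Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zhou, R., Zhang, Z., and Du, S. S. (2023). Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. arXiv:2301.13446.

## A Failure Events and their Probabilities

We may assume $\sqrt T\ge2H+\Gamma$. Otherwise the regret is at most $T\lesssim H^2+\Gamma^2\le SH(H+\Gamma)\le2\Gamma SH^2$, and Theorem 1 and Proposition 1 are immediate.

We use Ville's (1939) inequality: *a nonnegative martingale starting at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.*

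**Lemma 1 (Empirical Bernstein).** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,B]$ with mean $\mu$. Let $\hat\mu$ and $\hat\sigma$ be the empirical mean and standard deviation of the first $n$ terms. With probability at least $1-4\sqrt Te^{-L}$, for all $1\le n\le T$,*

$$
|\hat\mu-\mu|\le\hat\sigma\sqrt{2\ell}+\tfrac32B\ell .
\tag{3}
$$

*Proof.* Rescale to $B=1$. For each $y\in\{\frac12,1,\frac32,\dots,\frac12\lceil\sqrt T\rceil\}$, the product $\prod_{i\le n}\frac{y+X_i}{y+\mu}$ is a nonnegative martingale. With probability at least $1-2\sqrt Te^{-L}$, all these products stay below $e^L$. For $x\ge0$,

$$
0\le\frac{x-\hat\mu}{y+\hat\mu}-\ln\frac{y+x}{y+\hat\mu}
=\int_{\hat\mu}^x\frac{(z-\hat\mu)\,dz}{(y+\hat\mu)(y+z)}
\le\frac{(x-\hat\mu)^2}{2y(y+\hat\mu)} .
$$

Use the upper bound at each $x=X_i$ and the lower bound at $x=\mu$:

$$
\ell\ge\frac1n\sum_{i\le n}\ln\frac{y+X_i}{y+\hat\mu}-\ln\frac{y+\mu}{y+\hat\mu}
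\ge\frac{\hat\mu-\mu-\hat\sigma^2/(2y)}{y+\hat\mu}.
$$

Thus $\hat\mu-\mu\le(y+1)\ell+\hat\sigma^2/(2y)$. Since $y_0=\hat\sigma/\sqrt{2\ell}\le\frac12\sqrt T$, some grid point $y$ lies in $[y_0,y_0+\frac12]$. For that point the bound is at most $2y_0\ell+\frac32\ell=\hat\sigma\sqrt{2\ell}+\frac32\ell$. For the other direction, apply the same argument to $1-X_i$. ∎

**Lemma 2 (Visits).** *With probability at least $1-e^{-L}$,*

$$
\sum_{k\le K}\mathbb E_k\sum_{t\le H}\lambda\le4SAL^2 .
\tag{4}
$$

*Proof.* Let $Y_k\in[0,1]$ be the sum of $1/(n_k+H)$ along the trajectory of episode $k$. If the $j$-th visit to a pair occurs in episode $k$, then $j\le n_k+H$. Hence $\sum_kY_k\le SA(1+\ln T)\le SAL$.

Apply Ville's inequality to the running product of $(1-Y_k/2)/(1-\mathbb E_kY_k/2)$. Since $-x\le\ln(1-x/2)\le-x/2$ on $[0,1]$, it gives $\sum_k(\frac12\mathbb E_kY_k-Y_k)\le L$. Therefore $\sum_k\mathbb E_kY_k\le4SAL$, which is (4). ∎

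**Lemma 3 (Failure Probability).** *Outside a failure event of probability at most $\delta$, inequality (4) holds, and for all $k,t,s,a$ with $n\ge1$:*

- **(a)** $|\hat r+\hat pV_{t+1}^*-Q_t^*|\le\sqrt{2\ell}\,\bigl(\hat\sigma(R)+\hat\sigma(V_{t+1}^*)\bigr)+\frac32(H+1)\ell$;
- **(b)** $\hat\sigma^2(R)+\hat\sigma^2(V_{t+1}^*)\le2v_t+10H^3\ell$;
- **(c)** $\hat pf\le\rho\,pf+5\Gamma H\ell\max f$ *for every function $f\ge0$ on the states.*

*Proof.* Generate an i.i.d. sequence of observations $(R,s')$ for each pair in advance, and reveal one at each visit. For each pair, apply Lemma 1 to:

- the variables $R$ (with $B=1$) and $V_2^*(s'),\dots,V_H^*(s')$ (with $B=H$);
- their squared deviations from their true means (with $B=1$ and $B=H^2$);
- the indicators of the states in the support of $p$ (with $B=1$).

There are at most $2H+\Gamma\le\sqrt T$ variables per pair. Including Lemma 2, the failure probability is at most $(4SAT+1)e^{-L}\le\delta$.

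Part (a) follows from (3) for the first group. Next, for each listed variable, $\hat\sigma^2\le B\hat\mu$ and AM–GM give $\hat\sigma\sqrt{2\ell}\le\frac{\hat\mu}{H+1}+\frac{H+1}2B\ell$. Substituting in (3) and rearranging,

$$
\hat\mu\le\rho\bigl(\mu+\tfrac{H+4}{2}B\ell\bigr)\le\rho\mu+5HB\ell .
$$

For the second group this gives (b), because the empirical variance is at most the empirical mean squared deviation from any point. For the third group it reads $\hat p(s')\le\rho p(s')+5H\ell$. Multiplying by $f(s')$ and summing over the support gives (c). ∎

From now on we work outside the failure event.

## B Optimism

Recall that $U_t=\overline V_t-V_t^*$, $D_t=V_t^*-\underline V_t$ and $\beta=\max\{b(\overline V_{t+1}),b(\underline V_{t+1})\}$.

**Lemma 4 (Bracketing).** *In every episode and for every $t$, we have $U_t,D_t\ge0$. Moreover, at every pair with $n\ge2$,*

$$
\overline Q_t-Q_t^*\le\hat pU_{t+1}+2\beta,\qquad Q_t^*-\underline Q_t\le\hat pD_{t+1}+2\beta .
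\tag{5}
$$

*Proof.* We use backward induction, starting from $U_{H+1}=D_{H+1}=0$. Suppose $U_{t+1},D_{t+1}\ge0$ and $n\ge2$. The seminorm $\hat\sigma$ is dominated by $\|\cdot\|_{2,\hat p}$. So for $V\in\{\overline V_{t+1},\underline V_{t+1}\}$,

$$
|\hat\sigma(V)-\hat\sigma(V_{t+1}^*)|\le\|V-V_{t+1}^*\|_{2,\hat p}\le\|\overline V_{t+1}-\underline V_{t+1}\|_{2,\hat p}.
\tag{6}
$$

By (1), (2), (6) and Lemma 3(a), the error $\varepsilon=\hat r+\hat pV_{t+1}^*-Q_t^*$ satisfies $|\varepsilon|\le b(V)$. Before clipping, the left sides of (5) equal

$$
\hat pU_{t+1}+b(\overline V_{t+1})+\varepsilon
\qquad\text{and}\qquad
\hat pD_{t+1}+b(\underline V_{t+1})-\varepsilon .
$$

Both are nonnegative and satisfy (5). Clipping can decrease them, but not below zero, since $0\le Q_t^*\le H-t+1$. Hence $\underline Q_t\le Q_t^*\le\overline Q_t$, which also holds trivially for $n\le1$. It follows that

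$$
\underline V_t(s)\le Q_t^*(s,\pi_k(s,t))\le V_t^*(s)\le\max_a\overline Q_t(s,a)=\overline V_t(s).\qquad∎
$$

## C The Potential

Let $Z_t=2U_t+D_t$. By Lemma 4, $0\le Z_t\le2H$ and $0\le\overline V_t-\underline V_t\le\min\{H,Z_t\}$.

**Lemma 5 (One Step).** *For all $k,t,s$, at the action $a=\pi_k(s,t)$,*

$$
Z_t(s)+g_t\le\rho^2\,pZ_{t+1}+O\bigl(\sqrt{v_t\lambda}+\Gamma H^2\lambda\bigr).
\tag{7}
$$

*Proof.* If $n\le H$, the left side is at most $3H\le6H^2\lambda$. So let $n>H$, in which case $n\ge2$ and $\ell\le2\lambda$.

At the chosen action, the left sides of (5) are $U_t(s)+g_t$ and $D_t(s)-g_t$. Adding twice the first inequality to the second gives

$$
Z_t(s)+g_t\le\hat pZ_{t+1}+6\beta .
\tag{8}
$$

We have $\|\overline V_{t+1}-\underline V_{t+1}\|_{2,\hat p}^2\le H\,\hat pZ_{t+1}$. Together with (1), (2), (6) and Lemma 3(b), this yields

$$
6\beta\le C\Bigl(\sqrt{v_t\ell}+H^{3/2}\ell+\sqrt{H\ell\;\hat pZ_{t+1}}\Bigr)
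$$

for an absolute constant $C$. By AM–GM, $C\sqrt{H\ell\,\hat pZ_{t+1}}\le\frac1H\hat pZ_{t+1}+\frac14C^2H^2\ell$. So (8) becomes

$$
Z_t(s)+g_t\le\rho\,\hat pZ_{t+1}+O\bigl(\sqrt{v_t\ell}+H^2\ell\bigr).
\tag{9}
$$

Finally, Lemma 3(c) gives $\hat pZ_{t+1}\le\rho\,pZ_{t+1}+10\Gamma H^2\ell$. ∎

## D Regret Analysis

The last lemma concerns only the true MDP.

**Lemma 6 (Gaps and Variances).** *For every policy $\pi$ and starting state $s_1$,*

$$
\mathbb E^\pi\sum_{t\le H}g_t=V_1^*(s_1)-V_1^\pi(s_1),\qquad
\mathbb E^\pi\sum_{t\le H}v_t\le\mathcal G^2-\bigl(\mathcal G-V_1^*(s_1)\bigr)^2\le\mathcal G^2 .
$$

*Proof.* Let $R_i$ be the reward at step $i$, and put $W_t=\mathcal G-\bigl(\sum_{i<t}R_i+V_t^*(s_t)\bigr)$. The expression in parentheses is the conditional expected return of the policy that switches from $\pi$ to an optimal policy at step $t$. Hence $0\le W_t\le\mathcal G$ almost surely.

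Given the history up to $s_t$, the increment $W_{t+1}-W_t=V_t^*(s_t)-R_t-V_{t+1}^*(s_{t+1})$ has mean $g_t\ge0$ and variance $v_t$. Summing the means proves the identity. Also,

$$
\mathbb E^\pi W_{t+1}^2=\mathbb E^\pi\bigl[(W_t+g_t)^2+v_t\bigr]\ge\mathbb E^\pi\bigl[W_t^2+v_t\bigr].
$$

Summing over $t$ and using $W_{H+1}^2\le\mathcal G^2$ proves the inequality. ∎

**Proof of Theorem 1.** Inequality (7) holds at every state and involves only functions fixed before the episode begins. We may therefore integrate it against the trajectory distribution of episode $j$, under which $\mathbb E_j[pZ_{t+1}]=\mathbb E_jZ_{t+1}(s_{t+1})$.

Multiply (7) by $\rho^{2(t-1)}\in[1,e^2]$, integrate, and sum over $t$. The potential telescopes, and $Z_1\ge0=Z_{H+1}$. By the identity in Lemma 6,

$$
V_1^*(s_{j,1})-V_1^{\pi_j}(s_{j,1})=\mathbb E_j\sum_tg_t\lesssim\mathbb E_j\sum_t\bigl(\sqrt{v_t\lambda}+\Gamma H^2\lambda\bigr).
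$$

Sum over $j\le k$, then apply Cauchy–Schwarz and (4):

$$
\operatorname{Regret}(k)\lesssim L\Bigl(SA\sum_{j\le k}\mathbb E_j\sum_tv_t\Bigr)^{1/2}+\Gamma SAH^2L^2 .
\tag{10}
$$

By Definition 1 and Lemma 6, $\mathbb E_j\sum_tv_t\le\min\{H\mathbb Q^*,\mathcal G^2\}$. This proves the theorem. ∎

## E Proof of Proposition 1

Consider a pair with $n>H$. For $s'$ in the support of $p$, let $d=|\hat p(s')-p(s')|$. Inequality (3) for the indicator of $s'$ gives

$$
d\le\sqrt{2\ell(p(s')+d)}+\tfrac32\ell\le\sqrt{2\ell p(s')}+\tfrac d2+\tfrac52\ell ,
$$

so $d\le\sqrt{8\ell p(s')}+5\ell$.

Let $f$ take values in $[0,B]$, and put $m=\hat pf$ and $h=f-m$. Since $\hat ph=0$, we have $m^2-pf^2=2m(\hat p-p)h-ph^2$. With $z=\sqrt{p(s')}\,|h(s')|$, the state $s'$ contributes at most $2B\sqrt{8\ell}\,z-z^2+10B^2\ell\le18B^2\ell$ to the right side. Therefore

$$
(\hat pf)^2\le pf^2+18\Gamma B^2\ell .
\tag{11}
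$$

Now put $F_t=H+\rho^{t-1}Z_t\in[H,7H]$, and let $x=F_t(s)+g_t\le8H$ at the chosen action. Multiplying (9) by $\rho^{t-1}\in[1,e]$ gives $x\le\hat pF_{t+1}+O(\sqrt{v_t\ell}+H^2\ell)$. Apply $x^2\le y^2+2x(x-y)$ with $y=\hat pF_{t+1}$, and then (11):

$$
F_t(s)^2+2Hg_t\le x^2\le pF_{t+1}^2+H\cdot O\bigl(\sqrt{v_t\lambda}+H(H+\Gamma)\lambda\bigr).
$$

This also holds when $n\le H$, because then $x^2\le64H^2\le128H^3\lambda$.

Integrate along an episode and sum over $t$. The squares telescope, and $F_1\ge H=F_{H+1}$. Dividing by $2H$ gives

$$
\mathbb E_j\sum_tg_t\lesssim\mathbb E_j\sum_t\bigl(\sqrt{v_t\lambda}+H(H+\Gamma)\lambda\bigr).
$$

Cauchy–Schwarz, (4) and Lemma 6 finish the proof as in Appendix D. ∎
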